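\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newtheorem{proposition}[theorem]{\sc Proposition}
\newtheorem{corollary}[theorem]{\sc Corollary}

\title{How Much Can Pauses Speed Up Opinion Dynamics\\ with Increasing Self-Confidence?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Wang's opinion dynamics with increasing self-confidence, learners on a fixed network approach the truth at a polynomial rate whose exponent is the spectral gap $\nu$.
We determine how far the exponent can be raised, over all networks with $0<\nu<1$ and for worst-case initial opinions, if a learner may skip rounds but must listen to all its neighbors at least once in every $B$ rounds.
For fixed $0<\beta<1$, an error of $o(t^{-\beta})$ requires $B=\Omega(\nu^{-(2-\beta)/(1-\beta)})$, and pauses of this order give error $O(t^{-\beta})$ on suitable networks.
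With at most $n$ learners, the largest factor by which the exponent can grow is $\Theta(\min\{n/\log n,\sqrt{B/\log B}\})$.
It is $(1+o(1))\,n/\log n$ when $B\ge n^2$ or the pauses are unrestricted.
\end{abstract}

\section{Introduction}
In this paper, we study how much can be gained by timing alone in the opinion dynamics model of Wang~\cite{wang}.
Every signal that an agent receives in this model adds to its self-confidence and makes it harder to move later.
An agent may therefore profit from not listening until its neighbors are better informed.
We leave the network and the update rule unchanged, and choose only the rounds in which each agent listens.
The rest of this section gives the model and its relations to earlier work.
Section~\ref{sec:pauses} treats pauses of bounded length, Section~\ref{sec:size} treats networks of bounded size, and Section~\ref{sec:conclusion} concludes.

With constant weights, as in the DeGroot model~\cite{degroot}, skipping rounds cannot improve the worst-case rate of convergence to a static agent.
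With increasing self-confidence, Wang showed that the rate on a fixed graph is polynomial, with the spectral gap $\nu$ as its exponent.
The bound is tight: if every learner has outdegree $d$ and an edge to the truth, the worst-case error is of order $t^{-1/d}$.
This rate is very slow for large $d$, and it does not change when all learners pause together at regular intervals~\cite[Section~3.2]{wang}.

The question we ask is how large the exponent can become if learners pause at different times.
Suppose each learner listens at least once in every $B$ rounds, and let $B=\lceil d^{\,b}\rceil$.
We will show that, as $d\to\infty$, the best exponent over all networks of gap $1/d$ tends to
\[
0\quad\text{if } 0<b\le 2,\qquad\qquad \frac{b-2}{b-1}\quad\text{if } b>2 .
\]
For example, pauses of order $d^3$ turn $t^{-1/d}$ into $t^{-1/2}$ on a suitable network, and on no network of gap $1/d$ do pauses of smaller order give an error $o(t^{-1/2})$.
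This follows from Theorem~\ref{th:main}, which finds up to a constant factor the gap needed for any exponent bounded away from $1$.
Theorem~\ref{th:gain} then shows that the largest ratio of the exponent to $\nu$, over networks with at most $n$ learners, is of order $\min\{n/\log n,\sqrt{B/\log B}\}$.
The lower bounds on the error hold for every network with $0<\nu<1$, whenever all initial opinions lie strictly on one side of the truth.
The matching examples are rings.

\subsection{The Model}
There are $n$ learners $1,\dots,n$ and a truth, agent $0$, whose opinion is always $0$.
A fixed directed graph gives learner $i$ a neighbor set $N_i$ of size $d_i$. Self-loops are allowed.
Throughout, a \emph{network} is such a graph in which every learner has a path to the truth and the learners span at least one directed cycle, possibly a self-loop.

A \emph{schedule} assigns to each learner a set $S_i\subseteq\{0,1,2,\dots\}$ of rounds.
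In a round $t\in S_i$, learner $i$ listens, and its opinion and self-confidence become
\begin{equation}\label{eq:model}
x_i(t+1)=\frac{w_i(t)x_i(t)+\sum_{j\in N_i}x_j(t)}{w_i(t)+d_i},\qquad w_i(t+1)=w_i(t)+d_i .
\end{equation}
In other rounds both stay unchanged.
This is the model of~\cite{wang} with $N_i(t)\in\{N_i,\emptyset\}$.
A learner cannot select among its neighbors, so it cannot favor the truth over the others.
The initial self-confidences $w_i(0)\ge0$ are arbitrary.
For an integer $B\ge2$, a \emph{$B$-schedule} is one in which every $S_i$ meets every set of $B$ consecutive rounds.

Write $x(t)=(x_1(t),\dots,x_n(t))^T$. The \emph{exponent} of a schedule is
\[
\liminf_{t\to\infty}\frac{-\log\|x(t)\|_\infty}{\log t}\qquad\text{for } x(0)=\mathbf 1 .
\]
The update is linear with nonnegative coefficients. Hence every positive $x(0)$ gives the same value, and no $x(0)$ gives a smaller one.
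Logarithms are natural unless a base is shown.
Constants in asymptotic statements about $t\to\infty$ may depend on the network, the schedule and the initial data.

\subsection{Relation to Social Learning}
As observed in~\cite{wang}, the expected beliefs in the Gaussian case of learning without recall~\cite{rahimian} follow \eqref{eq:model}.
Our results apply to these expectations, and we make no claim about the noise.
Apart from~\cite{wang}, the closest work is that of Wang and Chazelle~\cite{wc}; see also~\cite{cw}.
For graph sequences of outdegree at most $d$ in which every learner hears the truth once in every $B$ rounds, they guarantee the exponent $(1-\varepsilon)/(dB)$.
In that guarantee a large $B$ is a cost, whereas we treat it as a resource.
DeMarzo, Vayanos and Zwiebel~\cite{demarzo} and Uribe and Jadbabaie~\cite{uribe} let the weights on neighbors decay along a common sequence, and ask whether consensus or learning occurs.
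Our effect comes from the different learners' weights decaying at different times.

\subsection{Relation to Nonstationary Averaging}
Lepsveridze and Mossel~\cite{lm} study a sequence whose $t$-th term is an average of the earlier ones, with weights between $(\log t)^{-a}/t$ and $(\log t)^{b}/t$ up to constants.
They prove that convergence is guaranteed exactly when $a+b/2\le1$.
Our learners also take constrained averages of the past, and a square root appears in our threshold as well.
Their weights are chosen afresh for each term, while a signal in \eqref{eq:model} keeps its weight forever.
Our lower bound rests on this permanence.

\subsection{Relation to Asynchronous Iterations}
Rule \eqref{eq:model} is a noiseless asynchronous iteration whose step sizes are set by local update counts~\cite{borkar}.
Such step sizes are known to give slow polynomial rates in $Q$-learning~\cite{szepesvari}.
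Our schedules borrow the Gauss--Seidel idea of updating a coordinate just after those it depends on~\cite{varga}, and carry it out in logarithmic time.
In a related spirit, Wang and Lu~\cite{wanglu} accelerate the relaxation of a Markov chain over a finite horizon by closing edges temporarily.

\subsection{Dynamics in Matrix Form}
Let $P$ be the $n\times n$ matrix with $p_{ij}=1/d_i$ if $j\in N_i$ and $p_{ij}=0$ otherwise, and let $\rho$ be its spectral radius.
The spectral gap of~\cite{wang} is $\nu=1-\rho$. The two conditions on a network say that $0<\nu<1$.

Fix a nonzero $h\ge0$ with $Ph=\rho h$.
By monotonicity, a lower bound on the error for $x(0)=h$ extends to every positive $x(0)$.
If $h>0$, an upper bound for $x(0)=h$ extends to every $x(0)$.
So we take $x(0)=h$.
Learners outside the support of $h$ have no neighbor in it and stay at $0$.
On the support we use the Doob transform $y_i=x_i/h_i$, $q_{ij}=p_{ij}h_j/(\rho h_i)$. The matrix $Q$ is stochastic and $y(0)=\mathbf 1$.

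Let $\omega_i=w_i(0)/d_i$ and $\sigma_i(t)=|S_i\cap[0,t)|$. Whenever the denominator is positive, \eqref{eq:model} gives
\begin{equation}\label{eq:average}
y_i(t)=\frac{\omega_i+\rho\sum_{s\in S_i,\,s<t}(Qy(s))_i}{\omega_i+\sigma_i(t)} .
\end{equation}
Let $\eta(t)$ be the diagonal matrix with $\eta_i(t)=1/(\omega_i+\sigma_i(t+1))$ for $t\in S_i$ and $\eta_i(t)=0$ otherwise.
In terms of the residual $u=y-\rho Qy$,
\begin{equation}\label{eq:residual}
y(t+1)=y(t)-\eta(t)u(t),\qquad u(t+1)=(I-\eta(t))u(t)+\rho Q\eta(t)u(t).
\end{equation}
Since $u(0)=\nu\mathbf 1$ and $0\le\eta_i\le1$, we have $u(t)\ge0$, so every $y_i$ is nonincreasing.
Induction also gives $y_i(t)\ge\rho^t>0$.
Keeping only the first signal in \eqref{eq:average} then shows $y_i(t)=\Omega(1/t)$, so no exponent exceeds $1$.

\section{Truth Seeking with Bounded Pauses}\label{sec:pauses}
We begin with a heuristic that suggests the answer.
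Place the learners on a ring and let them listen one after another, in bursts lasting from $t$ to $(1+\delta)t$.
Before its burst, a learner has been forced to listen $t/B$ times, which is a fraction $1/(B\delta)$ of the burst.
Its previous burst is equally harmless if time has since grown by the factor $B\delta$.
At rate $t^{-\beta}$, the old signals carry an error $(B\delta)^\beta$ times that of the new ones.
Each hand-over gains a factor $1-\nu$, and this must pay for the time spent and for the old signals:
\[
\nu\ \gtrsim\ \beta\delta+\frac{(B\delta)^\beta-1}{B\delta}.
\]
Balancing the two terms leads to the quantity
\begin{equation}\label{eq:g}
g(\beta,B)=\frac{\beta\sqrt{\ell}}{H},\qquad\text{where}\quad H=B^{\frac{1-\beta}{2-\beta}},\quad \ell=\min\{1/\beta,\ \log_2B\}.
\end{equation}
Our main theorem says that no network and no $B$-schedule improves on this by more than a constant factor.

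\begin{theorem}\label{th:main}
For every $0<\beta_0<1$ there are $c_0,C_0>0$ such that the following holds for all $0<\beta\le\beta_0$ and $B\ge2$.
\begin{enumerate}
\item[(i)] On every network with $\nu\le c_0\,g(\beta,B)$, every $B$-schedule and every positive $x(0)$ give $\|x(t)\|_\infty=\Omega(t^{-\beta})$.
\item[(ii)] For every integer $d\ge2$ with $1/d\ge C_0\,g(\beta,B)$, there are a network with $\nu=1/d$ and a $B$-schedule such that $\|x(t)\|_\infty=O(t^{-\beta})$ for every $x(0)$. In this network, each learner has outdegree $d$ and an edge to the truth.
\end{enumerate}
\end{theorem}

In this section, $c$ and $C$ denote positive constants that depend only on $\beta_0$ and may change between occurrences.
Put $\gamma=(1-\beta)/\beta$ and $\kappa=1-\beta_0$, so that $\kappa\le\min\{1,\gamma\}$.
We will use the elementary estimates
\begin{equation}\label{eq:elementary}
1\le\ell^{\beta}\le2,\qquad \frac{H}{\sqrt\ell}\ge cB^{\kappa/4},\qquad
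\tfrac12e^z\min\{1,z\}\le e^z-1\le e^z\min\{1,z\}\quad(z\ge0).
\end{equation}
The second holds because $H\ge B^{\kappa/2}$ and $\ell\le\log_2B$.

\subsection{The Stored Error}
We first follow an error along a single chain of listeners in continuous time.
A \emph{clock} is a nondecreasing $B$-Lipschitz function $v$ on $[0,\infty)$ with $v(0)=0$ and $v(t)\ge t$.
It stands for $B$ times the number of rounds in which a learner has listened.
Given clocks $v_1,\dots,v_L$, define for $t>0$
\begin{equation}\label{eq:chain}
f_0(t)=\frac{t^{-\beta}}{1-\beta}=\Big(1+\frac1\gamma\Big)t^{-\beta},\qquad
f_k(t)=\frac1{v_k(t)}\int_0^tf_{k-1}\,dv_k .
\end{equation}
By induction, each $f_k$ is nonincreasing and $f_{k-1}\le f_k\le(B/(1-\beta))^kf_0$.
The \emph{stored error} of listener $k$ is its self-confidence times its excess over $t^{-\beta}$:
\[
e_k(t)=v_k(t)\big(f_k(t)-t^{-\beta}\big)=\int_0^t\big(f_{k-1}(s)-t^{-\beta}\big)\,dv_k(s).
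\]
These definitions are scale invariant.
Replacing each $v_k(s)$ by the clock $v_k(ts)/t$ replaces $f_k(s)$ by $t^\beta f_k(ts)$ and $e_k(s)$ by $t^{\beta-1}e_k(ts)$.
The next lemma says that, at any one time, few listeners in the chain have a small stored error.

\begin{lemma}\label{lem:stored}
Let $\Phi(M)=(1+M)^\gamma-1$. There is $K\ge1$, depending only on $\beta_0$, such that for every finite sequence of clocks and all $t,M>0$,
\[
\#\{k:\ e_k(t)\le Mt^{1-\beta}\}\le K\,\Phi(M).
\]
\end{lemma}

\begin{proof}
We first note that
\begin{equation}\label{eq:phi}
\Phi(\lambda M)\le\lambda^\kappa\Phi(M)\quad(0<\lambda\le1),\qquad
(1+\alpha)^\gamma\le\frac{\Phi(\alpha)}{1-2^{-\kappa}}\quad(\alpha\ge1/\gamma).
\end{equation}
For $\gamma\ge1$ the first inequality follows from convexity.
For $\gamma<1$ it holds because $\Phi(M)/M^\gamma=(1+1/M)^\gamma-(1/M)^\gamma$ increases with $M$.
The second follows from $(1+1/\gamma)^\gamma\ge2^\kappa$.
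Fix $\theta\in(0,1/2]$ and then $K$ so that
\begin{equation}\label{eq:constants}
\frac{\theta^\kappa}{1-2^{-\kappa^2/2}}\le\frac12,\qquad
K=\frac{4}{\theta(1-2^{-\kappa})(1-2^{-\kappa/2})}.
\end{equation}

Since $e_k(t)\ge t^{1-\beta}/\gamma$, the claim holds for $M<1/\gamma$.
It therefore suffices to prove it for $M$, assuming it at all times for all values up to $M/2$.
By scaling, take $t=1$.

The numbers $a_k=f_k(1)-1$ are nondecreasing and at least $1/\gamma$.
If $e_k(1)=v_k(1)a_k\le M$, then $a_k\le M$. So the indices to be counted are covered by the sets
\[
Z_j=\{k:\ e_k(1)\le M,\ \ \alpha_j/2<a_k\le\alpha_j\},\qquad \alpha_j=2^{-j}M,
\]
where $j\ge0$ and $\alpha_j\ge1/\gamma$.
Consider the earlier time $s_j=(1+\alpha_j)^{-1/\beta}$.
For $k\in Z_j$ we have $f_{k-1}(1)\le s_j^{-\beta}$, and hence
\begin{equation}\label{eq:increment}
v_k(1)(a_k-a_{k-1})=\int_0^1\big(f_{k-1}-f_{k-1}(1)\big)\,dv_k
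\ge\int_0^{s_j}\big(f_{k-1}-s_j^{-\beta}\big)\,dv_k=e_k(s_j).
\end{equation}
Let $M_j=\theta2^{-j\kappa/2}M\le M/2$.
By the induction hypothesis, all but at most $K\Phi(M_j)$ indices satisfy $e_k(s_j)>M_js_j^{1-\beta}=M_j(1+\alpha_j)^{-\gamma}$.
For such an index in $Z_j$, dividing \eqref{eq:increment} by $v_k(1)a_k\le M$ gives
\[
\log\frac{a_k}{a_{k-1}}\ge\frac{a_k-a_{k-1}}{a_k}\ge\frac{M_j}{M}(1+\alpha_j)^{-\gamma}.
\]
If the first of these indices is left out, the logarithms sum to at most $\log2<1$.
Their number is thus at most $1+(M/M_j)(1+\alpha_j)^\gamma\le2(M/M_j)(1+\alpha_j)^\gamma$.
By \eqref{eq:phi},
\[
|Z_j|\le\left(K\theta^\kappa2^{-j\kappa^2/2}+\frac{2\cdot2^{-j\kappa/2}}{\theta(1-2^{-\kappa})}\right)\Phi(M).
\]
By \eqref{eq:constants}, the sum over $j$ is at most $K\Phi(M)$.
\end{proof}

A listener can dilute its stored error by taking many new signals, but this takes time because its clock is Lipschitz.
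The two costs together force the error to grow along the chain.

\begin{lemma}\label{lem:growth}
Let $L=\lceil H/\sqrt\ell\,\rceil$. There is $c_1\in(0,1]$, depending only on $\beta_0$, such that $f_L(t)\ge(1+c_1\beta)f_0(t)$ for all clocks $v_1,\dots,v_L$ and all $t>0$.
\end{lemma}

\begin{proof}
By scaling, take $t=1$.
Define a Markov chain $1=T_L\ge T_{L-1}\ge\dots\ge T_0>0$ by drawing $T_{k-1}$ from the probability measure $dv_k/v_k(T_k)$ on $(0,T_k]$.
Then $\mathbb E[f_0(T_0)\mid T_k]=f_k(T_k)$, so
\[
\Delta:=f_L(1)-f_0(1)=\mathbb E\,[f_0(T_0)-f_0(1)],
\]
and the random variable on the right is nonnegative.
Let $\tau=(1-\beta)^{1/\beta}$. Then $\tau^{-\beta}=f_0(1)$ and $c\le\tau<1$.
If $\mathbb P[T_0\le\tau]\ge1/2$, we get $\Delta\ge(f_0(\tau)-f_0(1))/2\ge\beta f_0(1)/2$, as required.
So assume $\mathbb P[T_k>\tau]\ge1/2$ for every $k$.

The events $\{T_k>\tau\ge T_{k-1}\}$ are disjoint. Adding their contributions to $\Delta$ gives
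\begin{equation}\label{eq:drop}
\Delta\ge\mathbb E\sum_{k=1}^L\frac{\mathbf 1_{\{T_k>\tau\}}}{v_k(T_k)}\int_0^\tau\big(f_{k-1}-\tau^{-\beta}\big)\,dv_k
=\mathbb E\sum_{k=1}^L\frac{\mathbf 1_{\{T_k>\tau\}}\,e_k(\tau)}{v_k(T_k)}.
\end{equation}
Integration by parts and the Lipschitz condition give
\[
\mathbb E[T_k-T_{k-1}\mid T_k]=\frac1{v_k(T_k)}\int_0^{T_k}v_k(s)\,ds\ge\frac{v_k(T_k)}{2B}.
\]
Therefore $\mathbb E\sum_kv_k(T_k)\le2B$. Together with \eqref{eq:drop}, the Cauchy--Schwarz inequality yields
\[
2B\Delta\ge\Big(\sum_{k=1}^L\mathbb P[T_k>\tau]\sqrt{e_k(\tau)}\Big)^2 .
\]
Choose $M$ with $K\Phi(M)=L/2$.
By Lemma~\ref{lem:stored}, at least $L/2$ indices have $e_k(\tau)>M\tau^{1-\beta}=M\tau f_0(1)$. Hence
\begin{equation}\label{eq:delta}
\Delta\ge\frac{\tau L^2M}{32B}\,f_0(1).
\end{equation}

It remains to estimate $M=e^z-1$, where $z=\gamma^{-1}\log(1+L/(2K))$.
We use \eqref{eq:elementary} and $\beta\le1/\gamma\le\beta/\kappa$.
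First, $L\ge cB^{\kappa/4}$ gives $z\ge c\beta\log B$, so $\min\{1,z\}\ge c\beta\ell$.
Second, $e^z\ge(H/(2K\sqrt\ell))^{1/\gamma}\ge cH^{1/\gamma}$.
Thus $M\ge c\beta\ell H^{1/\gamma}$, and $L^2M\ge c\beta H^{2+1/\gamma}=c\beta B$.
Substituting this in \eqref{eq:delta} proves the lemma.
\end{proof}

\subsection{The Lower Bound}
\begin{proof}[Proof of Theorem~\ref{th:main}(i)]
We first transfer Lemma~\ref{lem:growth} to discrete time, and then apply it along every path of length $L$.
For a nonnegative sequence $F$, let
\[
\mathcal D_iF(t)=\frac{1}{\omega_i+\sigma_i(t)}\sum_{s\in S_i,\,s<t}F(s),
\]
with value $0$ when the sum is empty.
Associate with learner $i$ the continuous function $v$ with $v(0)=0$ that has slope $B$ on $[0,B]\cup\bigcup_{s\in S_i}[s,s+1]$ and slope $0$ elsewhere.
For $t\ge B$ we have $v(t)\ge B^2+B(t/B-2)\ge t$, so $v$ is a clock.
Also $v(t)=B(\omega_i+\sigma_i(t))+O(1)$.

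Take any learners $i_1,\dots,i_L$, with clocks $v_1,\dots,v_L$, and define $f_k$ by \eqref{eq:chain}.
Set $F_0(t)=f_0(t+1)$ and $F_k=\mathcal D_{i_k}F_{k-1}$.
We claim that $F_k(t)\ge f_k(t)-o(t^{-\beta})$ as the integer $t$ tends to infinity.
This is clear for $k=0$. If it holds for $k-1$, then since $f_{k-1}$ is nonincreasing,
\[
v_k(t)f_k(t)\le O(1)+B\sum_{s\in S_{i_k},\,B\le s<t}f_{k-1}(s)
\le B\sum_{s\in S_{i_k},\,s<t}F_{k-1}(s)+o(t^{1-\beta}).
\]
Divide by $B(\omega_{i_k}+\sigma_{i_k}(t))=v_k(t)+O(1)$, and recall that $v_k(t)\ge t$ and $f_k(t)=O(t^{-\beta})$. This proves the claim for $k$.
Lemma~\ref{lem:growth} now gives $F_L(t)\ge(1+c_1\beta-o(1))F_0(t)$.

By \eqref{eq:elementary}, $L\le CH/\sqrt\ell=C\beta/g(\beta,B)$.
So for small enough $c_0$ we have $L\nu\le c_1\beta/4$, and
\[
\rho^L(1+c_1\beta)\ge(1-c_1\beta/4)(1+c_1\beta)>1 .
\]
There are finitely many sequences $i_1,\dots,i_L$, so there is a time $t_*$ such that all of them satisfy
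\begin{equation}\label{eq:sub}
\rho^L\,\mathcal D_{i_L}\cdots\mathcal D_{i_1}F_0(t)\ge F_0(t)\qquad(t\ge t_*).
\end{equation}

By \eqref{eq:average}, $y_i\ge\rho\sum_jq_{ij}\mathcal D_iy_j$.
Iterating, $y_i(t)$ is at least a convex combination of terms $\rho^L\mathcal D_{i_L}\cdots\mathcal D_{i_1}y_{i_0}(t)$, which involve only times before $t$.
Choose $a>0$ such that $y_i(t)\ge aF_0(t)$ for all $i$ in the support of $h$ and all $t<t_*$.
By \eqref{eq:sub} and induction on $t$, the same inequality holds for all $t$.
\end{proof}

\subsection{The Relay Schedule}
We now show that the bound is tight.
Call a network an \emph{$m$-ring} if $h$ can be chosen positive and the learners split into nonempty layers $V_j$, indexed modulo $m$, such that all neighbors of $V_j$ other than the truth lie in $V_{j-1}$.
Given $\delta>0$, let $t_k=\lceil e^{k\delta}\rceil$ for $k\ge0$.
In the \emph{relay schedule}, layer $V_k$ listens in all rounds of $[t_k,t_{k+1})$, and every learner listens in the rounds divisible by $B$.
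This is a $B$-schedule.

\begin{lemma}\label{lem:relay}
On an $m$-ring, the relay schedule gives $\|x(t)\|_\infty=O(t^{-\beta})$ for every $\beta>0$ such that
\begin{equation}\label{eq:relay}
\Big(\frac1{B\delta}+\frac1{e^{m\delta}-1}\Big)\big(e^{\beta m\delta}-1\big)<1-\rho e^{\beta\delta}.
\end{equation}
\end{lemma}

\begin{proof}
Let $Y_k=\max_{i\in V_k}y_i(t_{k+1})$, and take $k\ge m$ and $i\in V_k$.
Since $y$ is nonincreasing, $y_i(t_k)\le Y_{k-m}$, and $(Qy(s))_i\le Y_{k-1}$ for $s\ge t_k$.
By \eqref{eq:average},
\[
y_i(t_{k+1})\le\frac{r_{i,k}Y_{k-m}+\rho Y_{k-1}}{r_{i,k}+1},\qquad
r_{i,k}=\frac{\omega_i+\sigma_i(t_k)}{t_{k+1}-t_k}.
\]
Counting the rounds divisible by $B$ and the earlier bursts of $V_k$, we find
\[
\sigma_i(t_k)\le\frac{e^{k\delta}}B+(e^\delta-1)\sum_{j\ge1}e^{(k-jm)\delta}+O(k).
\]
Since $t_{k+1}-t_k=(e^\delta-1)e^{k\delta}+O(1)$, it follows that $r_{i,k}\le1/(B\delta)+1/(e^{m\delta}-1)+o(1)$.
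By \eqref{eq:relay}, all large $k$ satisfy $r_{i,k}e^{\beta m\delta}+\rho e^{\beta\delta}\le r_{i,k}+1$.
Induction on $k$ then gives $Y_k=O(e^{-\beta\delta k})$.
Finally, for $t_{k+1}\le t<t_{k+2}$ we have $\|y(t)\|_\infty\le\max\{Y_{k-m+1},\dots,Y_k\}=O(t^{-\beta})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(ii)]
Let $\delta=\sqrt\ell/H$. Then $\beta\delta=g(\beta,B)$, $\delta\le C$, and $B\delta\ge\sqrt2$.
Let $m=\lceil\delta^{-1}\log(B\delta)\rceil$.
Take $m$ layers of $d-1$ learners, and give each learner an edge to the truth and to every member of the preceding layer.
This is an $m$-ring with $h=\mathbf 1$ and $\nu=1/d$.

If $C_0\ge2$, then $\beta\delta\le\nu/2$, and the right side of \eqref{eq:relay} is at least $1-e^{-\nu/2}\ge\nu/3$.
On the left, the first factor is at most $5/(B\delta)$, because $e^{m\delta}\ge B\delta\ge\sqrt2$.
The number $z=\beta m\delta\le\beta\log(B\delta)+\beta\delta$ satisfies $z\le C\beta\log B$ and $e^z\le C(B/H)^\beta$.
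By \eqref{eq:elementary} and the identity $(B/H)^{1-\beta}=H$, the left side is at most
\[
\frac{5H}{B\sqrt\ell}\cdot C\beta\ell\,(B/H)^\beta=5C\,g(\beta,B).
\]
Thus \eqref{eq:relay} holds when $C_0$ is large enough.
\end{proof}

\begin{corollary}\label{cor:curve}
Fix $b>0$. Let $\beta^*(d)$ be the supremum of the exponents of all $\lceil d^{\,b}\rceil$-schedules on all networks of gap $1/d$.
As the integer $d$ tends to infinity, $\beta^*(d)\to0$ if $b\le2$, and $\beta^*(d)\to(b-2)/(b-1)$ if $b>2$.
\end{corollary}

\begin{proof}
For fixed $\beta\in(0,1)$, we have $g(\beta,\lceil d^{\,b}\rceil)=\Theta(d^{-b(1-\beta)/(2-\beta)})$.
For large $d$, Theorem~\ref{th:main} gives $\beta^*(d)\le\beta$ if $b(1-\beta)<2-\beta$, and $\beta^*(d)\ge\beta$ if $b(1-\beta)>2-\beta$.
For $b\le2$ the first case always holds. For $b>2$ the two cases meet at $\beta=(b-2)/(b-1)$.
\end{proof}

\section{Networks of Bounded Size}\label{sec:size}
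The relay needs many layers as well as long pauses.
In this section we show that the number of learners limits the gain of every schedule, and then combine the two limits.

\subsection{Unrestricted Pauses}
Let $J_n$ be the positive solution of $J\log(1+J)=n$, so that $J_n=(1+o(1))\,n/\log n$.
The idea is to fix a level of error and order the learners by the time at which they pass it.
If all learners have equal stationary weight, the $k$-th of them passes with a relative residual of at most $k\nu$.
The total cost in self-confidence is then a harmonic sum.

\begin{theorem}\label{th:size}
On every network with at most $n$ learners, every schedule and every positive $x(0)$ give $\|x(t)\|_\infty=\Omega(t^{-\nu J_n})$.
\end{theorem}

\begin{proof}
Restrict $y$ to a closed irreducible class of $Q$, on which it evolves autonomously.
Let $\pi>0$ be the stationary distribution of this class, and let $\pi_*=\max_i\pi_i$.
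Choose $t_0$ so that no learner listens for the first time in a round $t\ge t_0$.
Interpolate $y$, and hence $u=y-\rho Qy\ge0$, linearly between integer times.

For an integer $t\ge t_0$ and $0<\xi<1$, \eqref{eq:residual} gives $u_i(t+\xi)\ge(1-\xi\eta_i(t))u_i(t)$. Therefore
\begin{equation}\label{eq:speed}
-y_i'(s)\le\lambda_i(s)u_i(s),\qquad\text{where}\quad\lambda_i(t+\xi)=\frac{\eta_i(t)}{1-\xi\eta_i(t)}.
\end{equation}
The $k$-th listening round of $i$, with $k\ge2$, contributes at most $\log(k/(k-1))$ to the integral of $\lambda_i$.
Hence $\int_{t_0}^t\lambda_i\le\log t$.

Fix an integer $t>t_0$, and let $Y=\max_iy_i(t)$ and $Y_0=\min_iy_i(t_0)>0$.
We will prove $Y\ge Y_0t^{-\nu J_n}$, so we may assume $Y<Y_0$.
For all but finitely many $z\in(Y,Y_0)$, each $y_i$ equals $z$ at a unique time $s_i(z)\in(t_0,t)$ and has negative slope there.
By \eqref{eq:speed}, $u_i(s_i(z))>0$, and a change of variables gives
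\begin{equation}\label{eq:cost}
\log t\ge\int_Y^{Y_0}\frac{dz}{u_i(s_i(z))}.
\end{equation}

For such a level $z$, list the learners as $i_1,i_2,\dots$ in order of $s_i(z)$, breaking ties arbitrarily, and let $A_k=\{i_1,\dots,i_k\}$.
At time $s_{i_k}(z)$, put $\psi_j=\max\{z-y_j,0\}$.
Then $\psi$ vanishes outside $A_k$, and $y_j\ge z-\psi_j$ with equality on $A_k$.
So $u_j\le\nu z-\psi_j+\rho(Q\psi)_j$ for $j\in A_k$.
Since $u\ge0$ and $\pi Q=\pi$, at this time
\begin{equation}\label{eq:level}
\pi_{i_k}u_{i_k}\le\sum_{j\in A_k}\pi_ju_j\le\nu z\,\pi(A_k)-(1-\rho)\sum_j\pi_j\psi_j\le\nu z\,\pi(A_k).
\end{equation}

Apply \eqref{eq:cost} and \eqref{eq:level} to a learner of weight $\pi_*$. This gives $\pi_*\log(Y_0/Y)\le\nu\log t$, which suffices if $1/\pi_*\le J_n$.
Otherwise, sum \eqref{eq:cost} over the class, and use \eqref{eq:level} together with
\[
\sum_k\frac{\pi_{i_k}}{\pi(A_k)}\ge\sum_k\int_{\pi(A_{k-1})}^{\pi(A_k)}\frac{dp}{p+\pi_*}
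=\log\Big(1+\frac1{\pi_*}\Big)\ge\frac n{J_n}.
\]
We obtain $(n/J_n)\log(Y_0/Y)\le n\nu\log t$, as required.
\end{proof}

\subsection{The Largest Gain}
The \emph{gain} of a schedule is its exponent divided by $\nu$.
Let $\Gamma(n,B)$ be the supremum of the gain over all $B$-schedules on networks with at most $n$ learners.
We allow $B=\infty$, meaning that the schedule is unrestricted.

\begin{theorem}\label{th:gain}
For all integers $n,B\ge2$, with absolute constants,
\[
\Gamma(n,B)=\Theta\Big(\min\Big\{\frac n{\log n},\ \sqrt{\frac B{\log B}}\Big\}\Big).
\]
Moreover, $\Gamma(n,B)=(1+o(1))\,n/\log n$ as $n\to\infty$, uniformly for $n^2\le B\le\infty$.
\end{theorem}

\begin{proof}
We start with the upper bounds. Theorem~\ref{th:size} gives $\Gamma(n,B)\le J_n$.
Next, $1/H\ge B^{-1/2+\beta/4}$ and $\ell B^{\beta/2}\ge\frac12\log B$, so
\[
g(\beta,B)\ge\beta\sqrt{\frac{\log B}{2B}} .
\]
Take $c_0$ from Theorem~\ref{th:main} with $\beta_0=1/2$, and let $\beta=(\nu/c_0)\sqrt{2B/\log B}$.
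If $\beta\le1/2$, part (i) bounds the exponent by $\beta$. Otherwise the exponent is at most $1<2\beta$.
In both cases the gain is $O(\sqrt{B/\log B})$.

For the lower bounds, take a directed cycle of $m\ge2$ learners, one of which also has an edge to the truth.
This is an $m$-ring with $\rho=2^{-1/m}$ and $\nu\le(\log2)/m$.

Let $m_0=\lceil\sqrt{B\log B}\,\rceil$ and $m=\min\{n,m_0\}$.
We have $\sqrt B\le m_0\le B$ and $m_0^2\le4B\log B$, so $m^2/\log m\le m_0^2/\log m_0\le8B$.
Choose $\delta=(\log m)/m$ and $\beta=1/(50\log m)$.
The left side of \eqref{eq:relay} is at most $(8/m+2/m)(e^{1/50}-1)<1/(4m)$.
The right side is $1-e^{-(\log2-1/50)/m}>1/(4m)$.
By Lemma~\ref{lem:relay}, the gain is at least $m/(50\log m)$.
Since $m_0/\log m_0\ge\sqrt{B/\log B}$, this proves the first statement.

For the second, fix $\varepsilon\in(0,1)$ and choose
\[
m=n,\qquad B=n^2,\qquad \delta=\frac{\log(n\log n)}n,\qquad \beta=\frac{(1-\varepsilon)\log2}{\log(n\log n)}.
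\]
The left side of \eqref{eq:relay} is $O(1/(n\log n))$ and the right side is $1-2^{-\varepsilon/n}$.
For large $n$, the gain is therefore at least $(1-\varepsilon)n/\log(n\log n)$.
Since $\Gamma$ is nondecreasing in $B$, the proof is complete.
\end{proof}

\subsection{Discussions: Badly Timed Pauses and Individual Networks}
The relay is planned with knowledge of the network, so one may ask how much is lost when the pauses are badly timed.
The possible loss is far smaller than the possible gain.

\begin{proposition}\label{prop:loss}
If $h$ can be chosen positive, for instance if the learners are strongly connected, then every $B$-schedule has exponent at least $\nu/(1+\log B)$.
\end{proposition}

\begin{proof}
For $\beta=\nu/(1+\log B)$ we have $(1-\beta)B^{-\beta}\ge(1-\beta)(1-\beta\log B)>\rho$.
Suppose $\|y(s)\|_\infty\le a(s+1)^{-\beta}$ for all $s<t$, where $a\ge1$.
The $k$-th listening round of a learner is at least $k-1$, so \eqref{eq:average} gives
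\[
y_i(t)\le a\Big(\frac{\omega_i}{\sigma_i(t)}+\frac{\rho\,\sigma_i(t)^{-\beta}}{1-\beta}\Big).
\]
Since $\sigma_i(t)\ge t/B-1$, the right side is at most $a(t+1)^{-\beta}$ for all $t\ge t_*$, where $t_*$ does not depend on $a$.
Take $a=(t_*+1)^\beta$ and use induction on $t$.
\end{proof}

When every learner has outdegree $d$ and an edge to the truth, this gives the exponent $1/(d(1+\log B))$.
The guarantee $(1-\varepsilon)/(dB)$ of~\cite{wc} is weaker for $B$-schedules, but it covers a wider class of graph sequences.

Our bounds are tight over the class of networks, and they do not give the best exponent of each individual network.
The constants in Theorem~\ref{th:main} also depend on $\beta_0$, so the theorem does not give the sharp order as $\beta\to1$ with $B$.
We leave both questions open.

\section{Conclusion}\label{sec:conclusion}
We determined how far pauses can raise the convergence exponent of opinion dynamics with increasing self-confidence, for worst-case initial opinions on networks with gap $0<\nu<1$.
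For fixed $0<\beta<1$, pauses of order $\nu^{-(2-\beta)/(1-\beta)}$ are needed to beat the rate $t^{-\beta}$, and they suffice to reach it on layered rings.
With at most $n$ learners, each listening at least once in every $B$ rounds, the largest gain is of order $\min\{n/\log n,\sqrt{B/\log B}\}$.
It is attained, up to a constant factor, on a directed cycle with a single edge to the truth.

{\footnotesize
\begin{thebibliography}{99}

\bibitem{wang}
Chu Wang.
\newblock An opinion dynamics model with increasing self-confidence.
\newblock arXiv:1609.05732, 2016.

\bibitem{degroot}
Morris H. DeGroot.
\newblock Reaching a consensus.
\newblock {\em Journal of the American Statistical Association}, 69(345):118--121, 1974.

\bibitem{rahimian}
M. Amin Rahimian and Ali Jadbabaie.
\newblock Learning without recall from actions of neighbors.
\newblock In {\em American Control Conference}, pages 1060--1065, 2016.

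\bibitem{wc}
Chu Wang and Bernard Chazelle.
\newblock Gaussian learning-without-recall in a dynamic social network.
\newblock arXiv:1609.05990, 2016.

\bibitem{cw}
Bernard Chazelle and Chu Wang.
\newblock Iterated learning in dynamic social networks.
\newblock {\em Journal of Machine Learning Research}, 20(29):1--28, 2019.

\bibitem{demarzo}
Peter M. DeMarzo, Dimitri Vayanos, and Jeffrey Zwiebel.
\newblock Persuasion bias, social influence, and unidimensional opinions.
\newblock {\em Quarterly Journal of Economics}, 118(3):909--968, 2003.

\bibitem{uribe}
C\'esar A. Uribe and Ali Jadbabaie.
\newblock On increasing self-confidence in non-Bayesian social learning over time-varying directed graphs.
\newblock arXiv:1812.09819, 2018.

\bibitem{lm}
Saba Lepsveridze and Elchanan Mossel.
\newblock Sharp threshold for the convergence of nonstationary averaging.
\newblock arXiv:2603.16678, 2026.

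\bibitem{borkar}
Vivek S. Borkar.
\newblock Asynchronous stochastic approximations.
\newblock {\em SIAM Journal on Control and Optimization}, 36(3):840--851, 1998.

\bibitem{szepesvari}
Csaba Szepesv\'ari.
\newblock The asymptotic convergence-rate of $Q$-learning.
\newblock In {\em Advances in Neural Information Processing Systems 10}, 1997.

\bibitem{varga}
Richard S. Varga.
\newblock {\em Matrix Iterative Analysis}.
\newblock Springer, second edition, 2000.

\bibitem{wanglu}
Yubo Wang and Zhiyue Lu.
\newblock Slow is fast: raising barriers to accelerate thermal relaxation.
\newblock arXiv:2607.11877, 2026.

\end{thebibliography}}

\end{document}
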